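\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{array}

\newcommand{\F}{\mathbb{F}}
\newcommand{\kacc}{k_{\mathrm{acc}}}

\begin{document}
\pagestyle{plain}
\mainmatter

\title{Systematic-Length of Linear Minimum Storage Regenerating Codes at Every Large Sub-Packetization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Let $k(l,r)$ be the longest systematic-length of a linear minimum storage regenerating (MSR) code with $r$ parity nodes, sub-packetization $l$ and helper-independent repair subspaces. The longest known codes need a high power of $r$ to divide $l$. We ask whether the length really depends on the arithmetic of $l$, or only on its size. For fixed $r$ and sufficiently large finite fields, we show that to first order only the size matters. First, one code with $g$ systematic nodes and sub-packetization $D$, a multiple of $r$, yields codes with $gm$ systematic nodes for every $l\geq cm^3D^m$, where $c$ does not depend on $m$ and each helper sends $\lceil l/r\rceil$ symbols. Second, it follows that $k(l,r)/\log_r l$ converges along the multiples of $r$, and that $k(l,r)\geq(r+1)\log_r l-O_r(\log\log l)$. Finally, with optimal access the same ratio converges to $r$, although the length is not monotone in $l$.
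\end{abstract}

\section{INTRODUCTION}

A distributed storage system spreads an encoded file over many nodes, and must rebuild a node whenever one fails. The traffic caused by this repair depends on the number $l$ of symbols into which each node is divided. Much is known about the smallest $l$ that permits optimal repair. This paper concerns the set of all such $l$.

\subsection{Minimum Storage Regenerating Codes}

In an $\{n,k,l\}$ maximum distance separable (MDS) array code, each of $n$ nodes holds $l$ symbols of a finite field, and any $k$ nodes determine the file. The number $l$ is the \emph{sub-packetization}. Let $r=n-k\geq2$. By the cut-set bound of Dimakis et al. \cite{DGW}, the $n-1$ helpers of a failed node send at least $l/r$ symbols each on average. A code attaining this value for every systematic node is a \emph{systematic-repair MSR code}. It has \emph{optimal access} if the helpers send stored symbols without combining them.

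We consider linear codes in which the repair subspace depends only on the failed node. This changes the longest length by at most one \cite[Theorem 2]{TWB}. We write $k(l,r)$ for the longest systematic-length of such a code over any finite field, and $\kacc(l,r)$ for the longest one with optimal access. If $r$ does not divide $l$, we define $k(l,r)$ by letting each helper send $\lceil l/r\rceil$ symbols. Section 2.1 gives the precise conditions.

\subsection{Existing Bounds on Systematic-Length}

In this subsection $r$ divides $l$. Tamo et al. \cite{TWB} posed the problem of finding $k(l,r)$, and took $l$ to be a power of $r$ for simplicity. Goparaju et al. \cite{GTC} proved $k\leq2\lambda\log_2l$, where any $\lambda$ repair subspaces span the whole space, and showed that one can take
\begin{equation}\label{lambda}
\lambda=\left\lfloor\log_{\frac r{r-1}}l\right\rfloor+1.
\end{equation}
Huang et al. \cite{HPX} improved the bound to $k\leq2\lambda\log_rl$. They treated the longest length as a function of an arbitrary pair $(l,r)$, and observed that the codes they surveyed have $l$ equal to a power of $r$. Later, Alrabiah and Guruswami \cite{AG} proved
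\begin{equation}\label{ag}
k(l,r)\leq4r\ln l,
\end{equation}
and conjectured that $k(l,r)\leq(r+1)\log_rl+O(1)$.

These upper bounds grow smoothly with $l$, but the constructions do not. Wang et al. \cite{WTB} attain $k=(r+1)m$ at $l=r^m$, and Li et al. \cite{LWHY} give the analogue with repair of all nodes from any number of helpers. With optimal access, $\kacc(r^m,r)=rm$ \cite{TWB}. Stacking copies of these codes reaches only multiples of $r^m$. If $l/r$ is coprime to $r$, the codes of \cite{WTB} give just $r+1$ systematic nodes, however large $l$ is.

A few other sub-packetizations have been attained. The Reed--Solomon codes of \cite{TYB} have $l/r$ coprime to $r$, but need $l=\exp((1+o(1))n\ln n)$. Stacking them with the codes above gives $k(l,r)=\Omega_r(\log l/\log\log l)$, which is the best bound for all multiples of $r$ that we can extract from the literature. Duursma and Wang \cite{DW} proposed codes with $l=\binom{(t-1)r}{t-1}$ and verified them in a finite range. The cases $t=3,4$ were recently proved for all $r$ \cite{WML}. The codes of \cite{KGO} allow a flexible sub-packetization, but in general exceed the cut-set bound.

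This leads to the following question, which we have not found in the literature. \emph{Does a long MSR code need $l$ to be highly divisible, or does it only need $l$ to be large?}

\subsection{Our Contribution}

We prove that, for fixed $r$ and over sufficiently large finite fields, divisibility has no effect on the leading term.

First, take any code with $g$ systematic nodes and sub-packetization $D$, where $r\mid D$. Theorem \ref{transfer} gives a code with $gm$ systematic nodes for every integer
\begin{equation}
l\geq c\,m^3D^m,\qquad c=c(r,g,D).
\end{equation}
The $m$-th tensor power of the code has sub-packetization $D^m$, so removing every divisibility condition costs only a polynomial factor.

Second, since the starting code is arbitrary, we can compare the unknown optimal codes at different values of $l$. Theorem \ref{limit} states that
\begin{equation}
\lim_{l\to\infty,\ r\mid l}\frac{k(l,r)}{\log_rl}=\sup_{r\mid l}\frac{k(l,r)}{\log_rl}\geq r+1.
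\end{equation}
We do not determine this limit. The construction also extends to the repair of all nodes from any $d=k+r-1$ helpers. There it gives the exact minimum repair bandwidth, $l+(k-1)\lceil l/r\rceil$ symbols, for every $l\geq c_rn^3r^{n/(r+1)}$ (Theorem \ref{allnode}).

Finally, Theorem \ref{access} treats optimal access with explicit constants. Every multiple $l\geq4m(m-1)r^m$ of $r$ supports $rm$ systematic nodes. On the other hand, no multiple of $r$ strictly between $r^m$ and $r^m+r^{m-2}$ does. Thus an optimal-access code cannot always be padded to a slightly larger sub-packetization.

\begin{example}
Let $r=16$. Theorem \ref{access} gives $\kacc(l,16)=32$ for all $128$ multiples of $16$ with $2048\leq l<4096$. Stacking the code with $l=256$ covers $8$ of them.
\end{example}

Table \ref{tab} summarizes the lower bounds.

\begin{table}[ht]
\centering
\caption{Lower Bounds on Systematic-Length for Fixed $r$ over Large Fields.}\label{tab}
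\begin{tabular}{|c|c|c|}
\hline
Citation & Sub-Packetization & Result\\ \hline
Wang et al. \cite{WTB} & powers of $r$ & $k\geq(r+1)\log_rl$\\ \hline
Tamo et al. \cite{TWB} & powers of $r$ & $\kacc=r\log_rl$\\ \hline
Stacking \cite{TYB} and \cite{WTB} & large multiples of $r$ & $k=\Omega_r(\log l/\log\log l)$\\ \hline
This Paper & all large integers & $k\geq(r+1)\log_rl-O_r(\log\log l)$\\ \hline
This Paper & large multiples of $r$ & $\kacc\geq r\log_rl-O_r(\log\log l)$\\ \hline
\end{tabular}
\end{table}

The main proof removes one dimension from a tensor power. This changes the arithmetic but may destroy repair. We restore repair by coupling the damaged object to polynomially many valid codes, each of which differs from the tensor power in at most two factors. The plan is modelled on the absorbing method of combinatorics \cite{RRS}. The coupling uses the classical device of writing sums and products of matrices as Schur complements, as in Valiant's simulation of formulas by determinants \cite{Val}.

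\subsection{Organization}

Section 2 sets up the model and the rules for coupling codes. Section 3 proves the theorems and discusses their consequences, and Section 4 is a short conclusion. The Appendix proves the gap for optimal access.

\section{PRELIMINARIES}

We first reduce the construction of codes to that of arrangements of subspaces. We then show how auxiliary arrangements can be used to repair a defective one.

\subsection{System Setting}

The systematic nodes hold column vectors $W_1,\dots,W_k$ of length $l$ over a finite field $\F$. Parity node $u\in[1,r]$ holds $\sum_jC_{u,j}W_j$. The MDS property says that every square block submatrix of $(C_{u,j})$ is invertible. For repair we require subspaces $S_1,\dots,S_k$ of the row space $\F^l$, each of dimension $\lceil l/r\rceil$, such that
\begin{equation}\label{align}
S_iC_{u,j}\subseteq S_i\quad(j\neq i),\qquad\sum_{u=1}^rS_iC_{u,i}=\F^l.
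\end{equation}
When node $i$ fails, every helper multiplies its content by a basis matrix of $S_i$ and sends the result. The first condition cancels the interference, and the second recovers $W_i$. We call this a $\{k+r,k,l\}$ \emph{code}, and $k(l,r)$ is the supremum of the possible $k$. For $r\mid l$ these are the codes studied in \cite{TWB,GTC,HPX,AG}. Optimal access means that each $S_i$ is spanned by standard basis vectors.

\begin{note}
Linear maps act on row vectors from the right, so $LL'$ means $L$ followed by $L'$. The integer $r\geq2$ is fixed throughout.
\end{note}

\subsection{Interference Alignment}

An \emph{arrangement} $X$ on a finite set $J$ of nodes is a finite-dimensional space $V(X)$ with subspaces $S_j(X)$ for $j\in J$. Its dimension is that of $V(X)$. It has \emph{size} $(l,\beta)$ if $\dim V(X)=l$ and every $S_j(X)$ has dimension $\beta$.

Let $X,Y$ be arrangements on $J$, and let $i\in J$. A linear map $V(X)\to V(Y)$ is an \emph{$i$-map} if it sends $S_j(X)$ into $S_j(Y)$ for all $j\neq i$. It is a \emph{morphism} if this also holds for $j=i$. Put $\Sigma_i(X)=S_i(X)^r$. A map $\Sigma_i(X)\to V(Y)$ is \emph{aligned} if it has the form
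\begin{equation}
(s_1,\dots,s_r)\mapsto s_1\Phi_1+\dots+s_r\Phi_r
\end{equation}
with $i$-maps $\Phi_u$. We call $X$ \emph{repairable} if for each $i$ some aligned map $\Sigma_i(X)\to V(X)$ is surjective. We call it \emph{exact} if these maps can be taken bijective. An exact arrangement of dimension $l$ has size $(l,l/r)$.

Direct sums of arrangements on the same nodes are formed componentwise. A map between direct sums is aligned exactly when all its blocks are. Hence direct sums preserve repairability and exactness. So do extending the field and discarding nodes.

If $X$ and $K$ have disjoint node sets, then $X\otimes K$ is the arrangement on their union with space $V(X)\otimes V(K)$ and subspaces $S_j(X)\otimes V(K)$ and $V(X)\otimes S_j(K)$. Tensoring an aligned map with the identity gives an aligned map. Hence $X\otimes K$ is exact if $X$ and $K$ are. This product underlies the constructions in \cite{WTB,AG}.

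The next lemma is the usual generic choice of coefficients.

\begin{lemma}\label{code}
The repair subspaces of a $\{k+r,k,l\}$ code form a repairable arrangement. Conversely, a repairable arrangement of size $(l,\lceil l/r\rceil)$ on $k$ nodes gives the repair subspaces of a $\{k+r,k,l\}$ code over every sufficiently large finite extension of its field.
\end{lemma}

\begin{proof}
The first claim restates (\ref{align}). For the second, write each $C_{u,j}$ as a combination, with its own indeterminate coefficients, of a basis of the $j$-maps from the arrangement to itself.

The determinant of a square block submatrix is a nonzero polynomial. Indeed, the substitution $C_{u,j}=x_{u,j}I$ turns it into the $l$-th power of a minor of $(x_{u,j})$. For each $i$, repairability gives a nonzero $l\times l$ minor whose nonvanishing implies the second condition in (\ref{align}). The product of all these polynomials has degree bounded in terms of $k,r,l$. It therefore takes a nonzero value over every large enough field.$\hfill\blacksquare$
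\end{proof}

\subsection{Extended Properties of Aligned Maps}

Fix a node $i$. A linear map $L:\Sigma_i(X)\to V(Y)$ is \emph{realized over} an exact arrangement $A$ if there is an aligned map
\begin{equation}\label{block}
\begin{aligned}
\Sigma_i(X)\oplus\Sigma_i(A)&\longrightarrow V(Y)\oplus V(A),\\
(x,a)&\longmapsto(xP+aR,\ xQ+aM),
\end{aligned}
\end{equation}
in which $M$ is bijective and $L=P-QM^{-1}R$. In words, $xL$ is the first output when $a$ is chosen to make the second output zero. Aligned maps are realized over the zero arrangement. A realized map need not be aligned, but it serves equally well for repair.

\begin{lemma}\label{absorb}
Let $G$ be an arrangement on $J$. Suppose that for each $i\in J$ some surjective map $\Sigma_i(G)\to V(G)$ is realized over an exact arrangement $A_i$. Then $G\oplus\bigoplus_{i\in J}A_i$ is repairable.
\end{lemma}

\begin{proof}
The map (\ref{block}) has rank $\operatorname{rank}L+\dim V(A)$. So for node $i$ we have a surjective aligned map on $G\oplus A_i$. The other summands are exact and have their own.$\hfill\blacksquare$
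\end{proof}

\begin{lemma}\label{rules}
Let $L:\Sigma_i(X)\to V(Y)$ be realized over $A$.
\begin{enumerate}
\item[(a)] If $L':\Sigma_i(X)\to V(Y)$ is realized over $A'$, then $L+L'$ is realized over $A\oplus A'$.
\item[(b)] If $\varphi:X'\to X$ is a morphism and $\psi:Y\to Y'$ is an $i$-map, then $\varphi^{\oplus r}L\psi$ is realized over $A$.
\item[(c)] Suppose $Y$ is exact and $N:\Sigma_i(Y)\to V(Y)$ is an aligned bijection. If $L':\Sigma_i(Y)\to V(Z)$ is realized over $A'$, then $LN^{-1}L'$ is realized over $A\oplus Y\oplus A'$.
\item[(d)] If $K$ is exact on a disjoint set of nodes, then $L\otimes I:\Sigma_i(X\otimes K)\to V(Y\otimes K)$ is realized over $A\otimes K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let primed letters denote the blocks that realize $L'$. For (a), use
$$(x,a,a')\mapsto\big(x(P+P')+aR+a'R',\ \ xQ+aM,\ \ xQ'+a'M'\big).$$
For (b), replace $P,Q,R$ by $\varphi^{\oplus r}P\psi$, $\varphi^{\oplus r}Q$, $R\psi$, which are again aligned. For (c), use
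$$(x,a,y,a')\mapsto\big(yP'+a'R',\ \ xQ+aM,\ \ yN-xP-aR,\ \ yQ'+a'M'\big).$$
The block from $(a,y,a')$ to the last three outputs is triangular with diagonal $M,N,M'$, so it is bijective. When those outputs vanish, we have $y=xLN^{-1}$, and the first output is $yL'$. For (d), tensor every block with the identity of $V(K)$.$\hfill\blacksquare$
\end{proof}

\begin{lemma}\label{universal}
Let $X,Y$ be arbitrary arrangements on $J$. Every linear map $\Sigma_i(X)\to V(Y)$ is realized over an exact arrangement of dimension at most $|J|\,r^{|J|}\dim V(X)$.
\end{lemma}

\begin{proof}
For $T\subseteq J$, let $E_T$ be the arrangement with space $\F$ in which $S_j=\F$ for $j\in T$ and $S_j=0$ otherwise. Fix $u\in[1,r]$. For $T\subseteq J\setminus\{i\}$, let $\pi_T:\Sigma_i(E_J)=\F^r\to V(E_T)$ be the $u$-th projection. It is aligned when $T=J\setminus\{i\}$. We show how to delete one element $j$ from $T$.

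Let $U_j$ have a basis $e_x$ indexed by $x\in\mathbb{Z}_r^{J\setminus\{i\}}$, and put
$$S_h(U_j)=\langle e_x:x_h=0\rangle\quad(h\neq i),\qquad S_i(U_j)=\langle e_x:x_j=1\rangle.$$
Each $S_h(U_j)$, including $h=i$, prescribes one coordinate of $x$. For $t\in\mathbb{Z}_r$, let $\Phi_{h,t}$ overwrite that coordinate with $t$ on the basis vectors in $S_h(U_j)$, and send all other basis vectors to zero. This is an $h$-map, because any other subspace either prescribes a different coordinate or is sent to zero. These $r$ maps give an aligned bijection for node $h$. Thus $U_j$ is exact. Let $N$ be the bijection for node $i$, with its $r$ inputs indexed by $t$.

Choose $y$ whose zero coordinates are exactly those in $T$. Obtain $z$ from $y$ by setting coordinate $j$ to $1$. Then $1\mapsto e_y$ is an $i$-map $E_T\to U_j$, and the coefficient of $e_z$ is an $i$-map $U_j\to E_{T\setminus\{j\}}$. Since $e_z\Phi_{i,0}=e_y$, the tuple $e_yN^{-1}$ has $e_z$ in position $0$. So $\pi_{T\setminus\{j\}}$ is the composite of $\pi_T$, the map $1\mapsto e_y$, the map $N^{-1}$, and the aligned map that reads the coefficient of $e_z$ in position $0$.

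By Lemma \ref{rules}(b),(c), a realization of $\pi_T$ over $A$ gives one of $\pi_{T\setminus\{j\}}$ over $A\oplus U_j$. Hence $\pi_\emptyset$ is realized over $\bigoplus_{j\neq i}U_j$, whose dimension is at most $|J|r^{|J|-1}$.

Every linear functional $\xi$ on $V(X)$ is a morphism $X\to E_J$. Every vector $w\in V(Y)$ defines an $i$-map $E_\emptyset\to Y$. By Lemma \ref{rules}(b), the map $(s_1,\dots,s_r)\mapsto\xi(s_u)w$ is realized over $\bigoplus_{j\neq i}U_j$. Any linear map $\Sigma_i(X)\to V(Y)$ is a sum of at most $r\dim V(X)$ such maps, and Lemma \ref{rules}(a) finishes the proof.$\hfill\blacksquare$
\end{proof}

\begin{remark}
The factor $r^{|J|}$ is far too large for Lemma \ref{universal} to be applied to a whole code. We shall apply it only to a bounded number of nodes, and extend the result by Lemma \ref{rules}(d).
\end{remark}

\section{SYSTEMATIC-LENGTH AT EVERY LARGE SUB-PACKETIZATION}

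We begin with the transfer from one sub-packetization to all large ones. The limit theorem and the version for all nodes follow from it. Optimal access is then handled by a separate, explicit argument.

\subsection{A Transfer Bound}

\begin{theorem}\label{transfer}
Let $X$ be an exact arrangement of dimension $D>0$ on $g\geq1$ nodes, over a finite field $\F$ with $|\F|>g$. There is a constant $c=c(r,g,D)$ such that for every $m\geq1$ and every integer $l\geq cm^3D^m$ there is a repairable arrangement of size $(l,\lceil l/r\rceil)$ on $gm$ nodes over $\F$.

In particular, if $r\mid D$ and a $\{g+r,g,D\}$ code exists, then for these $m$ and $l$ a $\{gm+r,gm,l\}$ code exists over every sufficiently large finite extension of its field.
\end{theorem}

\begin{proof}
The second statement follows from the first and Lemma \ref{code}. Implied constants below depend only on $r,g,D$.

\vspace{0.2cm}
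\textbf{Setting.} Let $Y=X_1\otimes\dots\otimes X_m$, where $X_b$ is a copy of $X$ on its own node set $J_b$. A \emph{brick} is an arrangement
$$A\otimes\bigotimes_{b\notin B}X_b,\qquad B\subseteq[1,m],\quad1\leq|B|\leq2,$$
where $A$ is exact on $\bigcup_{b\in B}J_b$ and has dimension at most $2g\,r^{2g}D^2$. A brick is exact and has dimension $O(D^m)$, and $Y$ itself is a brick. We say that a map has \emph{cost at most $t$} if it is realized over a direct sum of at most $t$ bricks.

\vspace{0.2cm}
\textbf{1. Removing one dimension.} A vector space over $\F$ is not a union of $g+1$ proper subspaces. So we can choose $v\in V(X)$ outside every $S_j(X)$, and then a functional $f$ with $f(v)=1$ that is nonzero on every $S_j(X)$. Let $\Pi$ be the projection $x\mapsto f(x)v$, and let $\Pi_b$ be $\Pi$ acting on factor $b$ of $V(Y)$. Put $\Theta_0=0$ and $\Theta_b=I-\Pi_1\cdots\Pi_b$. These operators commute, and
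\begin{equation}\label{horner}
\Theta_b=(I-\Pi_b)+\Theta_{b-1}\Pi_b.
\end{equation}
The operator $\Theta=\Theta_m$ projects onto the hyperplane $H=\ker f^{\otimes m}$, and its kernel is spanned by $v^{\otimes m}$. Define two arrangements with space $H$ by
$$S_j(G^-)=S_j(Y)\cap H,\qquad S_j(G^+)=S_j(Y)\Theta.$$
No $S_j(Y)$ lies in $H$ or contains $v^{\otimes m}$. Hence
\begin{equation}\label{sizes}
G^-\text{ has size }\Big(D^m-1,\ \frac{D^m}r-1\Big),\qquad
G^+\text{ has size }\Big(D^m-1,\ \frac{D^m}r\Big).
\end{equation}

We need the same modifications in a single factor. Let $X^-$ and $X^+$ have space $\ker f$, with subspaces $S_j(X)\cap\ker f$ and $S_j(X)(I-\Pi)$ respectively. Let $Y_b^\pm$ be $Y$ with factor $b$ replaced by $X^\pm$. Both have the space $V(Y)(I-\Pi_b)\subseteq H$. The inclusion $Y_b^-\to G^-$ is a morphism. Also $I-\Pi_b$ is a morphism $G^+\to Y_b^+$, because $\Theta(I-\Pi_b)=I-\Pi_b$ and $S_j(Y_b^+)=S_j(Y)(I-\Pi_b)$ for every node $j$.

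\vspace{0.2cm}
\textbf{2. Maps of small cost.} Fix a node $i\in J_a$. Let $N:\Sigma_i(Y)\to V(Y)$ be an aligned bijection whose maps $\Phi_1,\dots,\Phi_r$ act only on factor $a$.

Let $Y',Y''\in\{Y,Y_b^-,Y_b^+\}$. Call a map $\Sigma_i(Y')\to V(Y'')$ \emph{local} if it is a linear map on the factors $a,b$ tensored with the identity on the others. We allow $a=b$. By Lemma \ref{universal} and Lemma \ref{rules}(d), a local map has cost at most $1$. By Lemma \ref{rules}(c), joining two maps through $N^{-1}$ adds one brick to the sum of their costs. We deduce three facts, in which $G$ is either $G^-$ or $G^+$.

\vspace{0.1cm}
(i) \emph{For a product operator $\Psi=\Psi_1\cdots\Psi_m$, where $\Psi_b$ acts only on factor $b$, the map $N\Psi:\Sigma_i(Y)\to V(Y)$ has cost at most $2m$.}

Indeed, $N\Psi=(N\Psi_1)N^{-1}(N\Psi_2)\cdots N^{-1}(N\Psi_m)$, and each $N\Psi_b$ is local.

\vspace{0.1cm}
(ii) \emph{The map $p_u:\Sigma_i(G)\to V(Y)$ given by $(s_1,\dots,s_r)\mapsto s_u$ has cost at most $3m$.}

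For $G^-$ it is aligned, since the inclusion $G^-\to Y$ is a morphism. For $G^+$, the map $p_u(I-\Pi_b)$ applies the morphism $G^+\to Y_b^+$ to each input and then the $u$-th projection $\Sigma_i(Y_b^+)\to V(Y)$. That projection is local, so $p_u(I-\Pi_b)$ has cost at most $1$. By (\ref{horner}),
$$p_u\Theta_b=p_u(I-\Pi_b)+(p_u\Theta_{b-1})N^{-1}(N\Pi_b).$$
By induction $p_u\Theta_b$ has cost at most $3b$. Finally $p_u\Theta=p_u$, as $s_u\in H$.

\vspace{0.1cm}
(iii) \emph{The map $N\Theta:\Sigma_i(Y)\to V(G)$ has cost at most $3m$.}

For $G^+$ it is aligned, since $\Theta:Y\to G^+$ is a morphism. For $G^-$, the map $N(I-\Pi_b)$ is a local map into $V(Y_b^-)$ followed by the morphism $Y_b^-\to G^-$. It therefore has cost at most $1$. As maps into $V(G^-)$,
$$N\Theta_b=N(I-\Pi_b)+(N\Pi_b)N^{-1}(N\Theta_{b-1}),$$
and the same induction applies.

\vspace{0.1cm}
Now let $G,G'\in\{G^-,G^+\}$, and let $\Psi$ be a product operator. We call
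\begin{equation}\label{elementary}
p_u\Psi\Theta=p_uN^{-1}(N\Psi)N^{-1}(N\Theta):\ \Sigma_i(G)\to V(G')
\end{equation}
an \emph{elementary map}. By (i)--(iii), its cost is at most $8m+2\leq10m$.

\vspace{0.2cm}
\textbf{3. A surjection of small cost.} Let $\Gamma$ be a direct sum of at most $r$ arrangements, each equal to $G^-$ or $G^+$, with $\dim\Sigma_i(\Gamma)\geq\dim V(\Gamma)$. We claim that some surjection $\Sigma_i(\Gamma)\to V(\Gamma)$ has cost at most $20r^2m$. By Lemma \ref{rules}(b), an elementary map between two summands keeps its cost when extended by zero.

Start with the block diagonal map $L$ whose blocks are $\sum_up_u\Phi_u\Theta$. It is a sum of at most $r^2$ elementary maps. The domain of each block contains $(S_i(Y)\cap H)^r$, where the block agrees with $N\Theta$. This subspace has codimension $r$ in $\Sigma_i(Y)$, and $N\Theta$ maps $\Sigma_i(Y)$ onto $H$. So the image of $L$ has codimension at most $r^2$.

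If $L$ is not surjective, its kernel contains some $s\neq0$. Choose a summand and an index $u$ at which the component $s_u\in H$ is nonzero. Choose a product functional $\xi=\xi_1\otimes\dots\otimes\xi_m$ with $\xi(s_u)\neq0$. Pure tensors span $V(Y)$, so there is a pure tensor $w$ such that $w\Theta$, placed in a suitable summand, is outside the image of $L$.

The operator $\Psi:x\mapsto\xi(x)w$ is a product operator. Add to $L$ the elementary map $p_u\Psi\Theta$ between the two chosen summands. The new map sends $s$ to a nonzero multiple of $w\Theta$, and it differs from $L$ only by multiples of $w\Theta$. Its image therefore strictly contains that of $L$. After at most $r^2$ such steps the map is surjective, which proves the claim.

\vspace{0.2cm}
\textbf{4. Two repairable arrangements.} Apply Step 3 to each of the $gm$ nodes. By Lemma \ref{absorb}, adding $O(m^2)$ bricks to $\Gamma$ makes it repairable. We may use $rD^2$ copies of each brick. The subspaces of these copies have total dimension $D^2$ times the dimension of the brick, which is a multiple of $D^m$.

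By (\ref{sizes}), $\Gamma=G^-\oplus(G^+)^{\oplus(r-1)}$ has size $(r(D^m-1),D^m-1)$. It yields an exact arrangement $Z_m$ of size $(r\beta_m,\beta_m)$ with
\begin{equation}\label{unit}
\beta_m\equiv-1\pmod{D^m},\qquad\beta_m=O(m^2D^m).
\end{equation}
The choice $\Gamma=G^+$ yields a repairable arrangement $Z'_m$ of size $(r\beta'_m-1,\beta'_m)$ with $\beta'_m=O(m^2D^m)$. Both exist for every $m\geq1$.

\vspace{0.2cm}
\textbf{5. Reaching a prescribed $l$.} Write $l=r\beta-e$ with $\beta=\lceil l/r\rceil$ and $0\leq e<r$. Choose digits $d_1,\dots,d_m\in[0,D-1]$ such that
$$\sum_{t=1}^md_tD^{m-t}\equiv e\beta'_m-\beta\pmod{D^m}.$$
Take the direct sum of $e$ copies of $Z'_m$ and, for each $t$, of $d_t$ copies of the exact arrangement $Z_t\otimes X_{t+1}\otimes\dots\otimes X_m$. It is repairable of size $(r\beta^*-e,\beta^*)$, where
$$\beta^*=e\beta'_m+\sum_{t=1}^md_t\beta_tD^{m-t}.$$
By (\ref{unit}), $\beta^*\equiv\beta\pmod{D^m}$ and $\beta^*=O(m^3D^m)$. For a suitable $c$, the hypothesis on $l$ gives $\beta\geq\beta^*$. Adding $r(\beta-\beta^*)/D^m$ copies of $Y$ produces the size $(l,\beta)$.$\hfill\blacksquare$
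\end{proof}

\begin{remark}
The proof uses no property of $X$ beyond exactness. In return, the constant $c$ is exponential in $g$, so Theorem \ref{transfer} is mainly of asymptotic interest.
\end{remark}

\subsection{An $r$-Based-Log Limit}

\begin{theorem}\label{limit}
Fix $r\geq2$, and let $\kappa_r=\sup_{r\mid l}k(l,r)/\log_rl$. Then $r+1\leq\kappa_r\leq4r\ln r$, and
\begin{equation}
\lim_{l\to\infty,\ r\mid l}\frac{k(l,r)}{\log_rl}=\kappa_r.
\end{equation}
As $l$ tends to infinity through all integers, $k(l,r)\geq(\kappa_r-o(1))\log_rl$ and
\begin{equation}\label{lower}
k(l,r)\geq(r+1)\big(\log_rl-3\log_r\log_rl\big)-O_r(1).
\end{equation}
\end{theorem}

\begin{proof}
The upper bound on $\kappa_r$ is (\ref{ag}). Fix a multiple $D$ of $r$ and a $\{g+r,g,D\}$ code. Given a large $l$, take the largest $m$ with $cm^3D^m\leq l$. Theorem \ref{transfer} gives
\begin{equation}\label{seed}
k(l,r)\geq gm\geq g\big(\log_Dl-3\log_D\log_Dl\big)-O_{r,g,D}(1).
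\end{equation}
With $g=k(D,r)$, this shows that $\liminf_lk(l,r)/\log_rl\geq k(D,r)/\log_rD$. Since $D$ is arbitrary, the lower limit is at least $\kappa_r$. Along the multiples of $r$ the ratio never exceeds $\kappa_r$, so it converges there.

For the remaining claims we use the basic arrangement of \cite{WTB}. It consists of $r+1$ lines in $\F^r$, spanned by vectors $v_1,\dots,v_{r+1}$ that span $\F^r$ and sum to zero. For node $i$, the vectors $v_j$ with $j\neq i$ form a basis. The $r$ coordinate projections of this basis are $i$-maps, and they send $v_i$ to the vectors $-v_j$. So the arrangement is exact over every field. Taking $g=r+1$ and $D=r$ gives $\kappa_r\geq r+1$, and turns (\ref{seed}) into (\ref{lower}).$\hfill\blacksquare$
\end{proof}

\begin{remark}
The conjecture of \cite{AG} is thus equivalent to $\kappa_r=r+1$. To prove it, one only needs $k(l,r)\leq(r+1+o(1))\log_rl$ on some infinite set of multiples of $r$, for instance those with $l/r$ prime. Conversely, one code with $r\mid l$ and $k>(r+1)\log_rl$ would improve the leading constant at every large $l$.
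\end{remark}

\subsection{Repair of All Nodes}

In this subsection $r$ stands for $d-k+1$, where $d$ is the number of helpers. The bandwidth is counted in whole symbols of the field.

\begin{theorem}\label{allnode}
For every $r\geq2$ there is a constant $c_r$ with the following property. Let $k\geq1$, $d=k+r-1\leq n-1$ and $l\geq c_rn^3r^{n/(r+1)}$. Over every sufficiently large finite field there is a linear $\{n,k,l\}$ MDS array code in which every node can be repaired from any $d$ others by downloading
$$l+(k-1)\lceil l/r\rceil$$
symbols in total. No $\{n,k,l\}$ MDS array code can repair a node from $d$ helpers with fewer symbols.
\end{theorem}

\begin{proof}
The lower bound is the cut-set argument of \cite{DGW}. If the contents of $k-1$ helpers are fixed, the failed node can still take every value. So any $r$ helpers together send at least $l$ symbols. Apply this to the $r$ helpers that send least. One of them sends at least $\lceil l/r\rceil$ symbols, and hence so does each of the other $k-1$.

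For the construction, write $l=r\beta-e$ as before. Apply Theorem \ref{transfer} to the $r+1$ lines in $\F^r$ with $m=\lceil n/(r+1)\rceil$, and discard surplus nodes. This gives a repairable arrangement of size $(l,\beta)$ on $n$ nodes. Define a code by the parity checks
$$\sum_{j=1}^nC_{u,j}W_j=0,\qquad u\in[1,n-k],$$
where the $C_{u,j}$ are generic $j$-maps. As in Lemma \ref{code}, the MDS property is the nonvanishing of finitely many nonzero polynomials.

Let node $i$ fail, and let $\mathbf S_i$ be a basis matrix of $S_i$. For $j\neq i$, write $\mathbf S_iC_{u,j}=P_{u,j}\mathbf S_i$ and $y_j=\mathbf S_iW_j$. Then
\begin{equation}\label{checks}
\mathbf S_iC_{u,i}W_i+\sum_{j\neq i}P_{u,j}y_j=0,\qquad u\in[1,n-k].
\end{equation}
Suppose each helper sends $y_j$. The unknowns are $W_i$ and the vectors $y_j$ of the $n-k-r$ absent nodes, which makes $(n-k)\beta-e$ symbols.

Their coefficient matrix has full column rank under the following substitution. Let $C_{1,i},\dots,C_{r,i}$ give a surjective aligned map, and let the other $C_{u,i}$ be zero. Give each absent node $j$ its own index $u>r$, with $C_{u,j}=I$ and its other blocks zero. So each choice of failed node and helpers contributes one more nonzero polynomial. Over a large field all of them can be made nonzero together.

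The $(n-k)\beta$ equations (\ref{checks}) are linearly independent, because the parity-check matrix has full row rank. Eliminating the unknowns leaves $e$ independent relations among the symbols of the helpers. Hence $e$ of these symbols need not be sent, and the download is $d\beta-e=l+(k-1)\beta$.$\hfill\blacksquare$
\end{proof}

\begin{remark}
When $l$ is a multiple of $r^{\lceil n/(r+1)\rceil}$, explicit codes with this bandwidth are given in \cite{LWHY}. Theorem \ref{allnode} covers every $l$ above a threshold with the same exponent, but it is not explicit.
\end{remark}

\subsection{An Explicit Bound for Optimal Access}

Suppose every $S_j$ is spanned by standard basis vectors. The \emph{label} of a basis vector is the set of nodes $j$ whose subspace contains it. The arrangement is then described by a multiset $\Omega$ of $l$ labels.

\begin{theorem}\label{access}
Let $m\geq1$, and let $l$ be a positive multiple of $r$.
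\begin{enumerate}
\item[(a)] If $l\geq4m(m-1)r^m$, then $\kacc(l,r)\geq rm$. Equality holds if also $l<r^{m+1}$.
\item[(b)] If $r^m<l<r^m+r^{m-2}$, then $\kacc(l,r)<rm=\kacc(r^m,r)$.
\end{enumerate}
Moreover, $\kacc(l,r)=r\log_rl-O_r(\log\log l)$ as $l\to\infty$ through the multiples of $r$.
\end{theorem}

\begin{proof}
Part (b) is proved in the \textbf{Appendix}. By \cite[Corollary 12]{TWB}, a nonzero vector lies in at most $\log_rl$ repair subspaces. The average size of a label is $k/r$, so $\kacc(l,r)\leq r\lfloor\log_rl\rfloor$. The equality in (a) and the last statement therefore follow from the lower bound in (a), which we now prove.

\vspace{0.2cm}
\textbf{1. A matching criterion.} Fix a node $i$. Suppose every $y\in\Omega$ can distribute one unit among the $z\in\Omega$ with $i\in z\subseteq y\cup\{i\}$, so that every $z\ni i$ receives $r$ units. By the integrality of bipartite flows, this can be done without splitting units. Let $\Phi_u$ send the basis vector of each $z\ni i$ to that of its $u$-th sender, and send the other basis vectors to zero. Each $\Phi_u$ is an $i$-map, and together they give an aligned bijection. By Lemma \ref{code}, it suffices to find such a distribution for every $i$. Copies of a label can share their receipts equally, so we only track the total for each label.

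\vspace{0.2cm}
\textbf{2. The labels.} Split $rm$ nodes into blocks $B_1,\dots,B_m$, each identified with $\mathbb{Z}_r$. Let $\mathcal Q\cong\mathbb{Z}_r^m$ be the family of sets with one node in each block. For $m=1$, a union of copies of $\mathcal Q$ already meets the criterion, so let $m\geq2$.

For each pair $\{a,b\}$, let $\mathcal R_{ab}$ consist of the sets with two nodes in $B_a\cup B_b$ and one node in every other block. It contains $\mathcal Q$ and has $(2r-1)r^{m-1}$ members. Four copies of every $\mathcal R_{ab}$ make
$$l_0=2m(m-1)(2r-1)r^{m-1}\leq l$$
labels, and $r\mid l_0$. Write $l-l_0=qr^m+tr$ with $0\leq t<r^{m-1}$. Let $\mathcal G\subseteq\mathcal Q$ be a union of $t$ cosets of the subgroup generated by $(1,\dots,1)$. It has $tr$ members, and each node lies in $t$ of them. Let $\Omega$ consist of the four copies of every $\mathcal R_{ab}$, together with $q$ copies of $\mathcal Q$ and one copy of $\mathcal G$.

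\vspace{0.2cm}
\textbf{3. A first distribution.} Let $i\in B_a$. A label containing $i$ sends its unit to itself. In a family $\mathcal R_{ab}$, a label without $i$ sends $\frac12$ to each of the two labels obtained by replacing one of its nodes in $B_a\cup B_b$ with $i$. Each member containing $i$ then receives $1+\frac{2r-2}2=r$. In all other families, a label sends its unit to the label obtained by replacing its node in $B_a$ with $i$.

Every family other than $\mathcal G$ is now balanced. Let $w$ have one node in each block other than $B_a$. The label $w\cup\{i\}$ receives the excess
$$\delta(w)=\big|\{y\in\mathcal G:w\subseteq y\}\big|-r\cdot\mathbf 1\big[w\cup\{i\}\in\mathcal G\big].$$
We have $|\delta(w)|\leq r-1$ and $\sum_w\delta(w)=tr-rt=0$.

\vspace{0.2cm}
\textbf{4. Averaging the excess.} Treat the blocks $B_b$ with $b\neq a$ one after another. If $w$ and $w'$ differ only in $B_b$, then $w\cup w'\in\mathcal R_{ab}$. Its four copies send $2$ units to each of $w\cup\{i\}$ and $w'\cup\{i\}$. Move the signed amount $(\delta(w)-\delta(w'))/r$ from the first recipient to the second, simultaneously for all such pairs. This is possible because its absolute value is less than $2$.

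The effect is to replace $\delta$ by its average over the node in $B_b$. This preserves $|\delta|\leq r-1$, and different blocks use different senders. After the last block, $\delta$ equals its overall average, which is zero.$\hfill\blacksquare$
\end{proof}

\begin{remark}
The distributions in Step 1 resemble the fractional matchings that Feder and Mihail \cite{FM} construct between the bases of a balanced matroid that contain a given element and those that avoid it. The interval in (b) contains multiples of $r$ whenever $m\geq4$. So $\kacc(l,r)$ decreases infinitely often as $l$ runs through the multiples of $r$.
\end{remark}

\subsection{Further Discussions}

Questions 1 and 2 of \cite{HPX} ask for which $(l,r)$ the repair subspaces of a longest code span the whole space only when all are used, or fail to span it. For $r\leq4$, our bound leaves only finitely many candidates.

\begin{corollary}
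Let $r\in\{2,3,4\}$. For all but finitely many multiples $l$ of $r$, any $k-1$ repair subspaces of a code with $k=k(l,r)$ span $\F^l$.
\end{corollary}

\begin{proof}
For these $r$ we have $\big(\frac r{r-1}\big)^{r+1}>r$. So $\log_{\frac r{r-1}}l=\gamma\log_rl$ for a constant $\gamma<r+1$. By (\ref{lower}), $k(l,r)-1$ exceeds the value (\ref{lambda}) for all large $l$.$\hfill\blacksquare$
\end{proof}

Our results leave two further questions open.

\begin{question}
Is $\kappa_r\log_rl-k(l,r)$ bounded on the multiples of $r$? Is $r\log_rl-\kacc(l,r)$ bounded there?
\end{question}

\begin{question}
Does $k(l,r)/\log_rl$ tend to $\kappa_r$ through all integers? Theorem \ref{limit} gives the lower bound, but does not exclude that rounding $l/r$ upward allows longer codes.
\end{question}

\section{CONCLUSION}

For a fixed number $r$ of parity nodes and over large fields, the leading term of the longest systematic-length does not depend on which large multiple of $r$ is used as the sub-packetization. The reason is that a tensor power of any code can be adjusted to every larger sub-packetization beyond a polynomial overhead. With optimal access the leading term is $r\log_rl$, although gaps occur just above the powers of $r$. The value of the general constant $\kappa_r$ is not determined here.

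\section{APPENDIX}

We prove Theorem \ref{access}(b). The argument starts from the intersection bound of \cite[Lemma 11]{TWB}. For the structure of optimal-access codes at the least sub-packetization, see \cite{BVK}.

\begin{proof}
The equality $\kacc(r^m,r)=rm$ is \cite[Corollary 14]{TWB}. The interval in (b) contains no integer when $m=1$, so let $m\geq2$. Consider an optimal-access code with $rm$ systematic nodes, $r\mid l$ and $l<r^m+r^{m-2}$. It suffices to show that $r^m$ divides $l$, since a longer code can be shortened to this length.

For a set $T$ of nodes, put $V_T=\bigcap_{j\in T}S_j$, with $V_\emptyset=\F^l$. Then $\nu(T)=\dim V_T$ counts the labels containing $T$. For $i\in T$, condition (\ref{align}) gives
\begin{equation}\label{growth}
\bigoplus_{u=1}^rV_TC_{u,i}\subseteq V_{T\setminus\{i\}},\qquad\text{so}\qquad\nu(T\setminus\{i\})\geq r\nu(T).
\end{equation}
As $l<r^{m+1}$, every label has at most $m$ elements. The average size is $m$, so every label has exactly $m$.

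Let $T$ be obtained from a label by deleting $t\leq2$ elements. Repeated use of (\ref{growth}) gives
$$r^t\leq\nu(T)\leq l/r^{m-t}<r^t+1.$$
Thus $\nu(T)=r^t$. The case $t=0$ shows that the labels are distinct. For a label $y$ and $i\in y$, let $B_i(y)$ be the set of nodes that complete $y\setminus\{i\}$ to a label. It contains $i$, and the case $t=1$ shows that it has $r$ elements.

Fix distinct $i,i'\in y$, and put $T=y\setminus\{i,i'\}$. Form the graph whose edges are the pairs that complete $T$ to a label, omitting isolated vertices. It is $r$-regular with $r^2$ edges, so it has $2r$ vertices. The neighbourhood of $i$ is $B_{i'}(y)$, and that of $i'$ is $B_i(y)$.

By (\ref{growth}) and a count of dimensions, $V_T=\bigoplus_uV_{T\cup\{i\}}C_{u,i}$. Each standard basis vector of $V_{T\cup\{i\}}$ lies in some $S_j$ with $j\in B_{i'}(y)$. Here $j\neq i$, so every $C_{u,i}$ preserves $S_j$. Therefore
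$$V_T\subseteq\sum_{j\in B_{i'}(y)}S_j.$$
All these spaces are spanned by standard basis vectors, so every edge meets $B_{i'}(y)$. The degrees in this set add up to $r^2$, so every edge meets it exactly once. Hence the graph is complete bipartite, with parts $B_{i'}(y)$ and $B_i(y)$.

It follows that the $m$ sets $B_i(y)$ are disjoint and partition the $rm$ nodes. It also follows that replacing $i\in y$ by any node of $B_i(y)$ gives a label with the same partition. By repeating such replacements, we see that the labels with this partition are exactly its $r^m$ transversals. So the labels fall into classes of size $r^m$, and $r^m$ divides $l$.$\hfill\blacksquare$
\end{proof}

\end{document}
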